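\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\err}{\mathrm{Err}}
\newcommand{\frob}[1]{\|#1\|_{\mathrm{F}}}
\DeclareMathOperator{\Var}{Var}

\title{Community detection using DeepWalk and node2vec:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
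\maketitle

\begin{abstract}
DeepWalk and node2vec embed a network in Euclidean space by, in effect, factorizing the entrywise logarithm of a matrix of random walk co-occurrences. Barot, Bhamidi and Dhara showed that on sparse stochastic block models this matrix is close to its noiseless counterpart, and stated that spectral clustering then misclassifies $o(\sqrt n)$ of the $n$ nodes. Their argument estimates moments of order $\log n$ of walk counts, separately for each algorithm.

We give one short proof for both algorithms. Janson's inequality bounds every transition probability from below, and the fact that these probabilities sum to one takes the place of all upper tail estimates. The proof works under a weaker sparsity condition, and it gives exact recovery when each node is labelled by its nearest $k$-means centre. If arbitrary labels of nearly optimal cost are allowed, we prove the $o(\sqrt n)$ bound when the average degree is much larger than $\sqrt n$, and show that it can fail when the average degree is at most $\sqrt n$.
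\end{abstract}

\section{Introduction}

A common way to look for communities in a large network is to represent the nodes as points in a low-dimensional space and to cluster the points. DeepWalk, due to Perozzi, Al-Rfou and Skiena~\cite{PAS}, and node2vec, due to Grover and Leskovec~\cite{GL}, construct such points from the number of times two nodes appear between $t_L$ and $t_U$ steps apart along random walks. Following Levy and Goldberg~\cite{LG} and Qiu et al.~\cite{Qiu}, both are studied through a matrix $M$ of logarithms of normalized co-occurrence frequencies.

Barot, Bhamidi and Dhara~\cite{BBD} analyzed $M$ for a stochastic block model with $n$ nodes and edge density $\rho_n$. They compare each entry of $M$ with that of a noiseless matrix $M_0$, from above and from below. This requires a classification of the ways in which order $\log n$ walks can backtrack and overlap. The question behind this paper is:
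\begin{quote}
\emph{How much does one need to know about the walks between two nodes in order to recover the communities from $M$?}
\end{quote}
The answer is that a lower bound on the number of self-avoiding walks is enough, and for this one only has to see how \emph{two} paths overlap. For both algorithms we establish the following.
\begin{enumerate}
\item[(R1)] If $n^{t_L-1}\rho_n^{t_L}\gg(\log n)^{1+2\eta}$, then $\frob{M-M_0}=\oP(n(\log n)^{-\eta})$. If $n^{t_U-1}\rho_n^{t_U}\ll1\ll n\rho_n$, then this norm is at least of order $n$ (cf.~Theorem~\ref{thm:frob}).
\item[(R2)] If $n^{t_L-1}\rho_n^{t_L}\gg\log n$, then approximate $k$-means with nearest-centre labels misclassifies no node, with high probability (cf.~Theorem~\ref{thm:rec}(a)).
\item[(R3)] Under the same condition, any labelling of nearly optimal $k$-means cost misclassifies $\OP(1/\rho_n)$ nodes (cf.~Theorem~\ref{thm:rec}(b)). For such labellings the bound $\oP(\sqrt n)$ stated in \cite{BBD} can fail when $n\rho_n\le\sqrt n$ (cf.~Proposition~\ref{prop:counter}).
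\end{enumerate}

After \cite{BBD}, the closest work is that of Zhang and Tang~\cite{ZT}, who prove exact recovery for DeepWalk, also with degree correction. They combine $2\to\infty$ perturbation theory with two-sided entrywise estimates for the $t$-step transition matrix. For $t\ge4$ these estimates require $\rho_n\gtrsim n^{-\beta}$ with $\beta<(t-3)/(t-1)$, whereas (R2) allows every $\beta<(t-1)/t$. Davison, Morgan and Ward~\cite{DMW} prove weak consistency for a different estimator, the minimizer of the node2vec loss.

The tools we use are known. Janson's inequality is the standard way to bound the lower tail of rooted subgraph counts; see Spencer~\cite{Spencer} and \v{S}ileikis and Warnke~\cite{SW}. The idea that lower bounds on transition probabilities suffice comes from work on mixing in total variation; see Lubetzky and Sly~\cite{LS} and, for polynomial degrees, Sivakoff~\cite[Lemma~2.4]{Siv}. Here we apply it to relative entropy, which controls the squared logarithmic error in each row of $M$. Reading row bounds off the eigenvalue equation is a standard device (see \cite{CTP}), and the $k$-means step follows Lei and Rinaldo~\cite[Lemma~5.3]{LR}.

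\paragraph*{Organization.}
Section~\ref{sec:setup} fixes the model and the algorithms, and Section~\ref{sec:main} states the results. Sections~\ref{sec:paths} and~\ref{sec:spectral} contain the whole proof of (R1) and (R2). Section~\ref{sec:arbitrary} is needed only for (R3).

\section{Problem Setup}\label{sec:setup}

\paragraph*{Notation.}
For a matrix $X$, we write $X_{i\star}$ for its $i$-th row, $|X|$ for the sum of its entries, $\|X\|$ and $\frob X$ for its operator and Frobenius norms, and $\sigma_K(X)$ for its $K$-th largest singular value. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the fixed parameters and may change between occurrences. We always take $n$ large. ``With high probability'' means with probability tending to one.

\subsection{Stochastic Block Model}
The node set $[n]$ is divided into a fixed number $K$ of communities $\cC_1,\dots,\cC_K$, whose sizes satisfy $n_r/n\to\pi_r>0$. Node $i$ lies in $\cC_{g(i)}$. A \emph{membership matrix} is a matrix in $\{0,1\}^{n\times K}$ with a single $1$ in each row, and $\Theta_0$ is the one that encodes $g$. Fix a symmetric matrix $B_0\in(0,1]^{K\times K}$, let $0<\rho_n\le1$, and put
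\[
B=\rho_nB_0,\qquad P=\Theta_0B\Theta_0^T,\qquad d=n\rho_n .
\]
The graph $G$ contains each pair $\{i,j\}$, $i\ne j$, independently with probability $P_{ij}$. Its adjacency matrix is $A$. We write $a_i=|A_{i\star}|$ and $p_i=|P_{i\star}|\asymp d$, and $D_A,D_P$ for the diagonal matrices with these entries. For a membership matrix $\hat\Theta$, the error $\err(\hat\Theta,\Theta_0)$ is the fraction of wrongly labelled nodes, minimized over permutations of the labels.

\subsection{DeepWalk and node2vec}
Let $\alpha=\alpha_n\in[0,1]$. The walk first moves to a uniform neighbour. At later steps it gives weight $\alpha$ to the node it has just left and weight $1$ to every other neighbour. It is killed if no move has positive weight. DeepWalk is the case $\alpha=1$, and the node2vec results of \cite{BBD} concern $\alpha=O(1/n)$.

Fix $b>0$ and integers $2\le t_L\le t_U<l$. As in \cite{BBD}, we allow $t_L=2$ only when $\alpha=1$. Let $(\omega_t)_{t=t_L}^{t_U}$ be the probability vector proportional to $l-t$. The chance that the walk from $i$ is at $j$ after a number of steps drawn from $\omega$ is
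\begin{equation}\label{eq:T}
T_{ij}=\sum_{t=t_L}^{t_U}\omega_t\sum_{\substack{w\in[n]^{t+1}\\ w_0=i,\ w_t=j}}\alpha^{\mathfrak n(w)}\,\frac{A_{w_0w_1}}{a_{w_0}}\prod_{s=1}^{t-1}\frac{A_{w_sw_{s+1}}}{a_{w_s}-1+\alpha}.
\end{equation}
Here $\mathfrak n(w)=\#\{s:w_{s-1}=w_{s+1}\}$ counts backtracks, $0^0=1$, and terms with a zero denominator are omitted. The \emph{$M$-matrix} is
\begin{equation}\label{eq:M}
M_{ij}=\log\frac{|A|\,T_{ij}}{b\,a_j}\quad\text{if }T_{ij}>0,\qquad M_{ij}=0\quad\text{otherwise}.
\end{equation}
Reversing $w$ shows that $a_iT_{ij}=a_jT_{ji}$. So $M$ is symmetric, and it is the matrix defined in \cite[Section~2.2]{BBD}, where walks start at $i$ with probability $a_i/|A|$.

The noiseless matrix $M_0$ is obtained by putting $P,p_i$ in place of $A,a_i$ in \eqref{eq:T} and \eqref{eq:M}; see \cite[Sections~5.1 and~7.1]{BBD}. We give its $\alpha=1$ version a separate name:
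\[
\bar W=D_P^{-1}P,\qquad \bar T=\sum_t\omega_t\bar W^t,\qquad \bar M_{ij}=\log\frac{|P|\,\bar T_{ij}}{b\,p_j}.
\]
Like $\bar W$, the matrix $\bar T$ is stochastic, with entries that are $\asymp1/n$ and depend only on $g(i),g(j)$.

\subsection{Spectral recovery using the \texorpdfstring{$M$}{M}-matrix}

\begin{assumption}\label{ass:rank}
$\sigma_K(M_0)\ge cn$ for some constant $c>0$.
\end{assumption}

This is how we read the standing assumption $\operatorname{rank}(M_0)=K$ of \cite{BBD}, and it is the form in which that assumption is used there (see \cite[Proposition~5.1(b)]{BBD}). For DeepWalk with $n_r=\pi_rn$ the two are equivalent, since then $M_0=\Theta_0Z\Theta_0^T$ with $Z$ independent of $n$.

\begin{algo}\label{algo}
Fix $\varepsilon>0$.
\begin{enumerate}
\item[(S1)] Let the columns of $V\in\R^{n\times K}$ be orthonormal eigenvectors of $M$ for its $K$ eigenvalues of largest modulus.
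\item[(S2)] Find a membership matrix $\hat\Theta$ and a matrix of centres $\hat X\in\R^{K\times K}$ whose cost $\frob{\hat\Theta\hat X-V}^2$ is at most $1+\varepsilon$ times the minimum over all such pairs. Return $\hat\Theta$.
\end{enumerate}
\end{algo}

We call any pair as in (S2) an \emph{approximate solution}. It has \emph{nearest-centre labels} if each node $i$ is assigned to a row of $\hat X$ closest to $V_{i\star}$. Exact minimizers have this property, and it is how labels are obtained from a routine that returns centres, such as \cite{KSS}. Relabelling any approximate solution in this way does not increase its cost.

\section{Main results}\label{sec:main}

Our sparsity condition and error parameter are
\begin{equation}\label{eq:cond}
n^{t_L-1}\rho_n^{t_L}=\frac{d^{t_L}}{n}\gg\log n,\qquad\qquad \delta:=\sqrt{\Big(\frac1d+\frac n{d^{t_L}}\Big)\log n}.
\end{equation}
Under \eqref{eq:cond} we have $d\ge n^{1/t_L}$, so $\delta\to0$.

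\begin{thm}\label{thm:frob}\leavevmode
\begin{enumerate}[(a)]
\item Under \eqref{eq:cond}, $\frob{M-M_0}=\OP(n\delta)$. In particular, if $\eta>0$ and $n^{t_L-1}\rho_n^{t_L}\gg(\log n)^{1+2\eta}$, then $\frob{M-M_0}=\oP(n(\log n)^{-\eta})$.
\item Under Assumption~\ref{ass:rank}, if $n^{t_U-1}\rho_n^{t_U}\ll1\ll n\rho_n$, then $\frob{M-M_0}\ge cn$ with high probability.
\end{enumerate}
\end{thm}

This contains Theorems~3.1 and~3.4 of \cite{BBD}. The upper bounds there assume that $n^{t_L-1}\rho_n^{t_L}$ grows faster than $(\log n)^{4+(t_L+2)\eta}$ for node2vec, and faster than $d^{\phi}(\log n)^{4+(t_L+1)\eta}$ for DeepWalk, where $\phi=\lfloor t_L/2\rfloor$ if $t_L\ge3$ and $\phi=0$ if $t_L=2$.

\begin{rem}[Effect of backtracking]
The factor $d^\phi$ is not needed. Backtracks can make individual entries of $T$ much larger than $1/n$, but their total probability is $O(1/d)$, and after taking logarithms only this total matters.
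\end{rem}

Let $\err^*$ be the largest value of $\err(\hat\Theta,\Theta_0)$ over all approximate solutions.

\begin{thm}\label{thm:rec}
Suppose that \eqref{eq:cond} and Assumption~\ref{ass:rank} hold.
\begin{enumerate}[(a)]
\item With high probability, every approximate solution with nearest-centre labels has $\err(\hat\Theta,\Theta_0)=0$.
\item $\err^*=\OP(1/d)$. In particular, $\err^*=\oP(n^{-1/2})$ if $d\gg\sqrt n$.
\end{enumerate}
\end{thm}

Theorems~3.3 and~3.5 of \cite{BBD} state that the error is $\oP(n^{-1/2})$. Theorem~\ref{thm:rec} gives this at every sparsity they consider if the labels are nearest-centre, and for arbitrary labels if $d\gg\sqrt n$. We do not prove it for arbitrary labels at lower degrees, because there it is false.

\begin{prop}\label{prop:counter}
Let $K=2$, $n_1=n_2=n/2$, $b=1$ and $B_0=\big(\begin{smallmatrix}1&1/3\\1/3&1\end{smallmatrix}\big)$. Suppose that $n^\gamma\le d\le\sqrt n$ for a fixed $\gamma>0$, and let $t_L=t_U=t>2/\gamma$. Then Assumption~\ref{ass:rank} and both sparsity conditions of \cite{BBD} hold, but for every choice of $\alpha_n\in[0,1]$ and $\varepsilon>0$, $\err^*$ is not $\oP(1/d)$. In particular, it is not $\oP(n^{-1/2})$.
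\end{prop}

The discrepancy arises in Step~1 of \cite[Sections~5.3 and~7.3]{BBD}, where a sum of row norms is bounded by a Frobenius norm. That bound is valid for the squares of these norms, and then it yields an error of $\OP((\log n)^{-2\eta})$.

\paragraph*{Proof outline.}
Put $R_{ij}=T_{ij}/\bar T_{ij}$, so that $M_{ij}-\bar M_{ij}\approx\log R_{ij}$. Keeping only paths in \eqref{eq:T} gives $R_{ij}\ge1-C\delta$ for all $i,j$. Each row of $R$ has weighted mean one, so it has little room to exceed one, and every row of $M-\bar M$ has norm $o(\sqrt n)$. The eigenvalue equation then places every row of $V$ within $o(n^{-1/2})$ of the mean of its community, while these means are of order $n^{-1/2}$ apart.

\section{Path counting}\label{sec:paths}

We assume \eqref{eq:cond} in this section.

\subsection{Lower tail of path counts}
We use Janson's inequality \cite[Theorem~2.14]{JLR} in the following form. In a graph with independent edges, let $I_w$ be the indicator that a given nonempty edge set $e(w)$ is present, and put
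\[
Y=\sum_wI_w,\qquad \mu=\E Y,\qquad \Delta=\sum_{(w,w'):\,e(w)\cap e(w')\ne\varnothing}\E I_wI_{w'},
\]
where the last sum includes $w=w'$. Then
\begin{equation}\label{eq:janson}
\Prob\big(Y\le(1-x)\mu\big)\le\exp\big(-x^2\mu^2/(2\Delta)\big),\qquad 0\le x\le1 .
\end{equation}
Also $\Var Y\le\Delta$, since disjoint edge sets give independent indicators.

Fix nodes $i,j$, a length $t\in[t_L,t_U]$ and a \emph{composition} $\tau\in[K]^{t+1}$ with $\tau_0=g(i)$ and $\tau_t=g(j)$. Let $\cP_\tau$ be the set of sequences $(i,w_1,\dots,w_{t-1},j)$ whose interior nodes $w_s\in\cC_{\tau_s}$ are distinct and differ from $i$ and $j$. We call these \emph{paths}, also when $i=j$. Let $Y_\tau=Y_\tau(i,j)$ count those that are present in $G$, and put
\[
U_\tau=\prod_{s=1}^{t-1}n_{\tau_s}\prod_{s=1}^tB_{\tau_{s-1}\tau_s}\asymp\frac{d^t}n .
\]

\begin{lem}\label{lem:paths}
$\Prob\big(Y_\tau\le(1-C\delta)U_\tau\big)\le n^{-6}$. If $i\ne j$, then also $\E(Y_\tau/U_\tau-1)^2\le C\delta^2$.
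\end{lem}

\begin{proof}
Suppose first that $t\ge3$ or $i\ne j$. Then every path has $t$ distinct edges, so $\mu=(1+O(1/n))U_\tau$.

Fix $w\in\cP_\tau$, and let $w'\in\cP_\tau$ share exactly $k$ edges with it, where $1\le k<t$. Choose an unshared edge of $w'$, and send each shared edge to its endpoint that is nearer to the chosen edge in the sequence $w'$. This gives $k$ distinct interior positions of $w'$ that are occupied by nodes of $w$. So there are $O(n^{t-1-k})$ such $w'$. Given that $w$ is present, each is present with probability at most $\rho_n^{t-k}$. At most two paths share all $t$ edges with $w$. Therefore
\begin{equation}\label{eq:Delta}
\frac{\Delta}{\mu^2}\le\frac C\mu\Big(1+\sum_{k=1}^{t-1}\frac{d^{t-k}}n\Big)\le C\Big(\frac n{d^t}+\frac1d\Big)\le\frac{C\delta^2}{\log n}.
\end{equation}
The first claim follows from \eqref{eq:janson} with $x$ a large multiple of $\delta$, and the second from $\Var Y_\tau\le\Delta$.

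If $t=2$ and $i=j$, then $Y_\tau$ is the number of neighbours of $i$ in $\cC_{\tau_1}$. Here $\Delta=\mu\asymp d$ and $\mu\ge(1-O(1/n))U_\tau$, so \eqref{eq:janson} again gives the first claim.
\end{proof}

Let $\cG$ be the event that $Y_\tau(i,j)\ge(1-C\delta)U_\tau$ for all $i,j,t,\tau$, and that $|a_v/p_v-1|\le C\delta$ for all $v$. Since $d\delta^2\ge\log n$, Lemma~\ref{lem:paths} and Chernoff's bound give $\Prob(\cG^c)=O(n^{-4})$ for a suitable $C$. On $\cG$ no walk is killed, and each move of the walk has conditional probability at most $C/d$.

\subsection{Concentration of transition probabilities}
Let $R_{ij}=T_{ij}/\bar T_{ij}$ and $h(x)=x-1-\log x\ge0$. For $x\ge1/2$,
\begin{equation}\label{eq:h}
\tfrac14\log^2x\le h(x)\le2(x-1)^2,\qquad h(x)\le x,\qquad h'(x)\le1 .
\end{equation}
The first two inequalities are Taylor's formula for $u\mapsto h(e^u)$ at $0$ and for $h$ at $1$.

\begin{prop}\label{prop:key}\leavevmode
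\begin{enumerate}[(a)]
\item On $\cG$, we have $R_{ij}\ge1-C\delta$ for all $i,j$, and $\sum_jh(R_{ij})\le Cn\delta$ for all $i$.
\item $\sum_{i,j}h(R_{ij})=\OP(n^2\delta^2)$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Part (a).} Write $p(r)$ for the value of $p_v$ on $\cC_r$, and put $\lambda_\tau=\omega_t/\prod_{s=0}^{t-1}p(\tau_s)$. Expanding $\bar W^t$ gives $\bar T_{ij}=\sum_{t,\tau}\lambda_\tau U_\tau$. On $\cG$, each path of $\cP_\tau$ that is present contributes $(1+O(\delta))\lambda_\tau$ to \eqref{eq:T}. Indeed, a path has no backtrack unless $t=2$, in which case $\alpha=1$. So the part $S_{ij}$ of $R_{ij}$ that comes from paths satisfies
\begin{equation}\label{eq:S}
R_{ij}\ge S_{ij}=(1+O(\delta))\,\frac{\sum_{t,\tau}\lambda_\tau Y_\tau}{\sum_{t,\tau}\lambda_\tau U_\tau}\ge1-C\delta .
\end{equation}
The rows of $T$ and of $\bar T$ sum to one, so $\sum_j\bar T_{ij}(R_{ij}-1)=0$. Hence
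\[
\sum_j\bar T_{ij}\,h(R_{ij})=-\sum_j\bar T_{ij}\log R_{ij}\le-\log(1-C\delta).
\]
As $\bar T_{ij}\ge c/n$, this proves (a).

\smallskip\noindent
\emph{Part (b).} On $\cG$, \eqref{eq:h} and \eqref{eq:S} give
\[
\sum_jh(R_{ij})\le2\sum_{j\ne i}(S_{ij}-1)^2+\Big[R_{ii}+\sum_{j\ne i}(R_{ij}-S_{ij})\Big].
\]
Every walk that contributes to the bracket visits some node twice. The probability of doing so within $t_U$ steps is at most $Ct_U^2/d$, so the bracket is at most $Cn/d\le Cn\delta^2$. The fraction in \eqref{eq:S} is a deterministic convex combination of the ratios $Y_\tau/U_\tau$. Thus Lemma~\ref{lem:paths} gives $\E[(S_{ij}-1)^2;\cG]\le C\delta^2$ for $j\ne i$. Now sum over $i$ and apply Markov's inequality.
\end{proof}

\section{Analysis of spectral clustering}\label{sec:spectral}

\subsection{Analysis of the noiseless \texorpdfstring{$M$}{M}-matrix}

\begin{lem}\label{lem:M0}
If $d\to\infty$, then $\bar M_{ij}=O(1)$ and $(M_0)_{ij}=\bar M_{ij}+O(1/d)$, uniformly in $i,j$.
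\end{lem}

\begin{proof}
The first claim holds because $\bar T_{ij}\asymp1/n\asymp p_j/|P|$. If $\alpha=1$ then $M_0=\bar M$, so let $t_L\ge3$. Consider the inner sum of \eqref{eq:T} with $P$ in place of $A$. When $\alpha=1$, it has $n^{t-1}$ terms, each of order $n^{-t}$, and only $O(n^{t-2})$ of them contain a backtrack. Passing to a general $\alpha$ multiplies every term by $(1+O(1/d))\alpha^{\mathfrak n(w)}$, and hence multiplies the sum by $1+O(1/d)$.
\end{proof}

\subsection{Bound on \texorpdfstring{$\frob{M-M_0}$}{the Frobenius norm}}

Put $E=M-\bar M$. Under \eqref{eq:cond}, on $\cG$ we have
\begin{equation}\label{eq:E}
E_{ij}=\log R_{ij}+\log\frac{|A|\,p_j}{|P|\,a_j},\qquad\text{so that}\qquad E_{ij}^2\le8h(R_{ij})+C\delta^2
\end{equation}
by \eqref{eq:h} and the degree bounds.

\begin{proof}[Proof of Theorem~\ref{thm:frob}]
\emph{Part (a).} By \eqref{eq:E} and Proposition~\ref{prop:key}(b), $\frob E=\OP(n\delta)$. By Lemma~\ref{lem:M0}, $\frob{M_0-\bar M}=O(n/d)=O(n\delta)$.

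\smallskip\noindent
\emph{Part (b).} We have $M_{ij}=0$ unless $i$ and $j$ are within distance $t_U$ in $G$. The expected number of such pairs is at most $n\sum_{s=0}^{t_U}d^s=o(n^2)$. The entries of $M_0$ are bounded, so
\[
\frob{M-M_0}^2\ge\frob{M_0}^2-\oP(n^2)\ge\sigma_K(M_0)^2-\oP(n^2).\qedhere
\]
\end{proof}

\subsection{Bounding the number of misclassified nodes}\label{sec:mis}

\begin{proof}[Proof of Theorem~\ref{thm:rec}(a)]
We work on $\cG$, where the argument is deterministic. By \eqref{eq:E} and Proposition~\ref{prop:key}(a), every row of $E$ has norm at most $C\sqrt{n\delta}$, so $\|E\|=o(n)$. Write $MV=V\Lambda$ with $\Lambda$ diagonal. By Assumption~\ref{ass:rank}, Lemma~\ref{lem:M0} and Weyl's inequality, $|\Lambda_{rr}|\asymp n$ for all $r$.

\smallskip\noindent
\textbf{Step 1: The rows of $V$.} Let $\Pi$ be the orthogonal projection that subtracts from each coordinate the mean over its community. Thus $V=\Theta_0X+F$, where the rows of $X$ are the community means of the rows of $V$, and $F=\Pi V$. Since $\Pi\bar M=0$, we have $F=\Pi EV\Lambda^{-1}$. Applying $\Pi$ at most doubles the largest row norm, so
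\begin{equation}\label{eq:F}
\max_i\|F_{i\star}\|\le C\sqrt{\delta/n},\qquad\kappa:=\frob F^2=o(1).
\end{equation}
As $V$ has orthonormal columns, the singular values of $\Theta_0X$ are $1+o(1)$. They are also the singular values of $\operatorname{diag}(\sqrt{n_1},\dots,\sqrt{n_K})X$. Hence all singular values of $X$ are $\asymp n^{-1/2}$, and in particular
\begin{equation}\label{eq:sep}
\|X_{r\star}-X_{s\star}\|\ge c/\sqrt n\qquad(r\ne s).
\end{equation}

\noindent
\textbf{Step 2: The labels.} The pair $(\Theta_0,X)$ has cost $\kappa$. By the triangle inequality, every approximate solution satisfies
\begin{equation}\label{eq:cost}
\frob{\hat\Theta\hat X-\Theta_0X}^2\le(1+\sqrt{1+\varepsilon})^2\kappa .
\end{equation}
Averaging over $\cC_r$, we find a label $\psi(r)$ with $\|\hat X_{\psi(r)\star}-X_{r\star}\|^2\le C\kappa/n=o(1/n)$. By \eqref{eq:sep}, $\psi$ is a permutation of $[K]$. By \eqref{eq:F} and \eqref{eq:sep}, each row $V_{i\star}$ is within $o(n^{-1/2})$ of the centre labelled $\psi(g(i))$ and at distance at least $c/\sqrt n$ from all the others. So nearest-centre labels equal $\psi\circ g$.
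\end{proof}

\section{Analysis of arbitrary approximate solutions}\label{sec:arbitrary}

We keep the hypotheses and notation of Section~\ref{sec:mis}. For every graph on $[n]$, define $f\in\R^{n\times K}$ by
\[
f_{ir}=\frac1n\sum_{j\in\cC_r}\log\max\{R_{ij},1/2\}.
\]
On $\cG$ the truncation has no effect. The worst error is governed by the fluctuations of $f$.

\begin{lem}\label{lem:kappa}
On $\cG$, we have $\err^*\le C\kappa$ and $\kappa\asymp\frob{\Pi f}^2/n$. If $K\ge2$, then also $\err^*\ge c\kappa-1/n$.
\end{lem}

\begin{proof}
A node $i$ whose label is not $\psi(g(i))$ contributes at least $c/n$ to the left side of \eqref{eq:cost}. So $\err^*\le C\kappa$.

By \eqref{eq:E}, $M_{ij}-\log R_{ij}$ depends only on $g(i)$ and $j$, so $\Pi M\Theta_0=n\Pi f$. Therefore
\[
F\Lambda=\Pi M(\Theta_0X+F)=n\,\Pi fX+\Pi EF .
\]
The left side has Frobenius norm $\asymp n\sqrt\kappa$, and the last term has norm at most $o(n)\sqrt\kappa$. The singular values of $X$ are $\asymp n^{-1/2}$, so $\frob{\Pi f}\asymp\sqrt{n\kappa}$.

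An exact minimizer has nearest-centre labels, so it finds the true partition. Hence the minimum cost is $\kappa$. All rows of $V$ and $X$ have norm $O(n^{-1/2})$, so changing one label in $(\Theta_0,X)$ adds at most $C/n$ to the cost. We may thus change $\lfloor\varepsilon\kappa n/C\rfloor=o(n)$ labels and still have an approximate solution.
\end{proof}

\subsection{Upper bound on the error}

\begin{proof}[Proof of Theorem~\ref{thm:rec}(b)]
For any function $\varphi$ of a graph with independent edges, the Efron--Stein inequality \cite[Theorem~3.1]{BLM} gives
\[
\Var\varphi(G)\le\E\sum_{e\in G}\big(\varphi(G)-\varphi(G-e)\big)^2 .
\]
Take $\varphi=f_{ir}$. Since $\bar T_{ij}\ge c/n$, this is a $C$-Lipschitz function of $T_{i\star}$ in the $\ell^1$ norm. In particular, the sum above is always $O(n^2)$.

Suppose that $\cG$ holds, and let $q_e$ be the probability that the walk from $i$ uses $e$ in its first $t_U$ steps. Then $q_e\le C/d$ and $\sum_eq_e\le t_U$. Deleting $e$ can only decrease the denominators in \eqref{eq:T}, so each trajectory that avoids $e$ is at least as likely in $G-e$ as in $G$. Hence the deletion moves $T_{i\star}$ by at most $2q_e$ in $\ell^1$, and the sum above is at most $C\sum_eq_e^2\le C/d$.

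It follows that $\Var f_{ir}\le C/d+Cn^2\,\Prob(\cG^c)\le C/d$. By symmetry within communities, $\Pi\,\E f=0$. So $\E\frob{\Pi f}^2\le\sum_{i,r}\Var f_{ir}\le Cn/d$, and Lemma~\ref{lem:kappa} finishes the proof.
\end{proof}

\subsection{Lower bound on the error}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
The sparsity conditions hold since $d^{t-\lfloor t/2\rfloor}/n\ge n^{\gamma t/2-1}$. Also $d^{t-1}\ge n$, so $\delta^2\le2(\log n)/d=o(d^{-1/2})$. We have $(\bar W^s)_{ij}=(1\pm2^{-s})/n$ for $s\ge1$ and $\bar M_{ij}=\log(1\pm2^{-t})$, with the plus sign when $g(i)=g(j)$. So $\bar M$ has the two nonzero eigenvalues $\frac n2[\log(1+2^{-t})\pm\log(1-2^{-t})]$, and Assumption~\ref{ass:rank} follows from Lemma~\ref{lem:M0}.

\smallskip\noindent
\textbf{Step 1: Linearizing $f$.} We work on $\cG$. Let $u$ be the indicator vector of $\cC_1$ and $W=D_A^{-1}A$. Then $\theta_i=(Wu)_i$ is the fraction of neighbours of $i$ that lie in $\cC_1$. For $i\in\cC_1$,
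\begin{equation}\label{eq:lin}
f_{i1}=\frac{(Tu)_i}{1+2^{-t}}-\frac12-\frac1n\sum_{j\in\cC_1}h(R_{ij}).
\end{equation}
Each step of our walk differs from a simple random walk step by $O(1/d)$ in total variation, so $(Tu)_i=(W^tu)_i+O(1/d)$.

For a graph with independent edges of probability at most $d/n$, where $d\ge\log n$, one has $\|A-\E A\|=\OP(\sqrt d)$ \cite[Theorem~5.2]{LR}. Since $\|P-\E A\|\le1$,
\[
\|W-\bar W\|\le\|D_A^{-1}\|\,\|A-P\|+\|D_A^{-1}-D_P^{-1}\|\,\|P\|=\OP(\delta).
\]
As $\|\bar W\|=1$, the matrix $H=W^{t-1}-\bar W^{t-1}$ also has norm $\OP(\delta)$. Now write
\[
W^tu=W\bar W^{t-1}u+\bar WHu+(W-\bar W)Hu .
\]
The first term is $2^{1-t}\theta$ plus a constant vector. The second is constant on $\cC_1$. The third has Euclidean norm $\OP(\sqrt n\,\delta^2)$, and hence $\ell^1$ norm $\OP(n\delta^2)$. Insert this in \eqref{eq:lin} and use Proposition~\ref{prop:key}(b). For some random number $z$, we obtain
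\begin{equation}\label{eq:lin2}
\sum_{i\in\cC_1}\Big|f_{i1}-z-\frac{2^{1-t}}{1+2^{-t}}\,\theta_i\Big|=\OP(n\delta^2)=\oP\big(n/\sqrt d\big).
\end{equation}

\noindent
\textbf{Step 2: Fluctuations of $\theta$.} Suppose that $\err^*=\oP(1/d)$. By Lemma~\ref{lem:kappa} and the Cauchy--Schwarz inequality, $\sum_{i\in\cC_1}|(\Pi f)_{i1}|=\oP(n/\sqrt d)$. Together with \eqref{eq:lin2}, this shows that the average of $\min\{1,\sqrt d\,|\theta_i-\theta_{i'}|\}$ over distinct $i,i'\in\cC_1$ tends to zero in probability (set $\theta_i=0$ if $i$ is isolated). Taking expectations and using symmetry, we get $\sqrt d\,(\theta_i-\theta_{i'})\to0$ in probability for any one such pair.

However, $\theta_i=\xi/(\xi+\zeta)$ for independent $\xi\sim\mathrm{Bin}(n/2-1,\rho_n)$ and $\zeta\sim\mathrm{Bin}(n/2,\rho_n/3)$. Ignoring the edge $\{i,i'\}$ changes $\theta_i$ and $\theta_{i'}$ by $\OP(1/d)$ and makes them independent. By the central limit theorem and the delta method, $\sqrt d\,(\theta_i-\theta_{i'})$ has a nondegenerate normal limit. This is a contradiction.
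\end{proof}

\end{document}
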